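# Level Correlations in Networks of Large Chaotic Grains: Exactness of the Replica σ-Model in the Three Classical Ensembles

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a finite graph of randomly coupled chaotic grains. Each grain is a circular orthogonal, unitary or symplectic ensemble with $N$ levels, and $N\to\infty$ at fixed dimensionless couplings. At integer replica number $n$ the system is described by the compact fermionic σ-model with gradient terms. We prove that the expansion of this model around its saddle manifolds, including those which break replica symmetry, has a canonical continuation in $n$, and that the continued expansion is exact. In the time representation each saddle gives a series which converges near its threshold, and finitely many saddles contribute at a given time. The sum of these series, analytically continued in time, is the weak limit of the true disorder average for every real $n$ and all couplings. At $n=0$ it is the spectral form factor, and in that case the result extends to the infinite cubic lattice in any dimension.

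## I. INTRODUCTION

The energy levels of a disordered conductor are described by a non-linear σ-model, which has a replica version [1,2] and a supersymmetric version [3]. Verbaarschot and Zirnbauer [4] found that the replica version misses the oscillations of the level correlation function. For a long time it was therefore regarded as a tool for perturbation theory only.

Kamenev and Mézard [5,6], and Yurkevich and Lerner [7], recovered the oscillations from saddle manifolds which break replica symmetry. The essential step was to continue the volumes of these manifolds in the replica number $n$. Reference [6] treated the three classical ensembles with gradient terms, in the Gaussian approximation at large frequency and conductance, and found agreement with Andreev and Altshuler [8]. It also suggested that the compact σ-model should be exact at any frequency, and left the necessary continuation open.

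Zirnbauer [9] raised three objections. A continuation from the integers is not unique. The continued volumes grow so fast that the sum over saddles diverges at non-integer $n$. Finally, the exactness of the result for a single unitary grain is a special consequence of the Duistermaat–Heckman theorem. He conjectured that the recipe is correct to all orders in the inverse frequency, and argued that its validity ends there. The first objection is serious: Tao exhibited an ensemble whose levels lie on a lattice and which has the same fermionic moments as the circular unitary ensemble for all $n\le N$ (see [10]).

Exact replica calculations were later made for zero-dimensional models of unitary symmetry, by means of Painlevé and Toda equations [11,12]. We know of no published counterpart for level correlations in the presence of gradient terms.

In this paper we prove that the saddle point method of Refs. [5,6], carried to all orders, is exact for a network of large chaotic grains. The result holds in all three ensembles, on every finite graph, for all couplings and all real $n$. The continuation becomes unique once a Gamma factor is removed from each saddle. The divergence of the sum disappears in the time representation, where the saddle of index $p$ contributes only after $p$ Heisenberg times of a grain.

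The proof has three steps. We first expand in the couplings. Each order is a finite contraction of single-grain averages, with coefficients polynomial in $n$. We then evaluate these averages at real $n$ by an extension of the Geronimo–Case–Borodin–Okounkov formula [13,14] to the orthogonal and symplectic ensembles. Its terms turn out to be the continued saddle contributions. Finally we estimate the $m$-th order at an imaginary frequency proportional to $m$, which shows that at fixed time the expansion converges for all couplings.

Section II introduces the model and its saddle points, states the results and sets up the expansion. Section III treats a single grain in each ensemble. Section IV assembles the correlation functions of the network, and Section V discusses the results and their limits. The determinant formula is derived in the appendix.

## II. THE NETWORK AND ITS SADDLE POINTS

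### A. Preliminaries

Let $\beta=1,2,4$ label the orthogonal, unitary and symplectic ensembles, and put $\vartheta=2/\beta$. Consider a finite simple graph with $L$ vertices, called grains, and a coupling $J_e\ge0$ on each edge $e$.

The grain $v$ carries an independent matrix $U_v$ from Dyson's circular ensemble with $N$ eigenvalues, where $N$ is even. Kramers pairs are always counted once. The size of $U_v$ is thus $N'=N$ for $\beta=1,2$ and $N'=2N$ for $\beta=4$. We put $U_0=\bigoplus_vU_v$.

Let $K$ be a Hermitian Brownian matrix with independent complex entries. Their variance per unit time is $J_e/N'^2$ between two grains joined by $e$, and zero otherwise. Let $B$ be the value at time 1 of the unitary Brownian motion $dB=i\,dK\circ B$ started at the identity. The evolution operator of the network is

$$U=U_0B\quad(\beta=2),\qquad U=B^\star U_0B\quad(\beta=1,4).\tag{1}$$

Here $B^\star=\mathsf T^{-1}B^T\mathsf T$. For $\beta=1$ we take $\mathsf T=1$, and for $\beta=4$ it is the standard antisymmetric form in each grain.

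Let $z_j$ be the $LN$ eigenvalues of $U$. For real $n$ and $|x_\pm|<1$ put

$$W=\prod_j(1-x_+z_j)^n(1-x_-/z_j)^n,\qquad \alpha_\pm(z)=\frac1N\,\frac{x_\pm z^{\pm1}}{1-x_\pm z^{\pm1}}.\tag{2}$$

The law of $U$ is invariant under multiplication by a phase, so averages depend only on $x=x_+x_-=e^{-s/N}$. In physical terms $s=-2\pi i\omega$, with $\omega$ measured in level spacings of one grain. Our object is

$$S_N(s)=N^{-\vartheta Ln^2}\Big\langle W\sum_j\alpha_+(z_j)\sum_j\alpha_-(z_j)\Big\rangle=\int e^{-s\tau}\,d\mu_N(\tau).\tag{3}$$

For $n\neq0$ it equals $n^{-2}\partial_s^2\,N^{-\vartheta Ln^2}\langle W\rangle$. The coefficient of $x^k$ is a mean square, so $\mu_N$ is a positive measure on the times $\tau=k/N$. At $n=0$ it is the form factor,

$$\mu_N=N^{-2}\sum_{k\ge1}\Big\langle\Big|\sum_jz_j^k\Big|^2\Big\rangle\,\delta_{k/N}.\tag{4}$$

### B. Saddle points

Let $n$ be a positive integer, and let $\mathbb F=\mathbb H,\mathbb C,\mathbb R$ for $\beta=1,2,4$. We regard matrices on $\mathbb F^{2n}$ as complex matrices of size $2n'$, where $n'=2n$ for $\beta=1$ and $n'=n$ otherwise. We write $\operatorname{tr}=(n/n')\operatorname{Tr}$. Let $\Pi_1$ and $\Pi_2$ project on the first and last $n$ coordinates of $\mathbb F^{2n}$.

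The field $P_v$ is an orthogonal projection of rank $n$ in $\mathbb F^{2n}$. It ranges over $G(2n)/G(n)\times G(n)$, with $G=Sp,U,O$, and $dP_v$ is the invariant probability measure. The σ-model is

$$Z_n(s)=\mathcal V_n^L\int\prod_vdP_v\,\exp\Big[-s\sum_v\operatorname{tr}\Pi_1P_v-\sum_{e=\{v,v'\}}J_e\operatorname{Tr}P_v(1-P_{v'})\Big],\tag{5}$$

where $\mathcal V_n=\prod_{j=1}^n\Gamma(\vartheta j)/\Gamma(\vartheta(n+j))$. In terms of $Q=1-2P$, the last term is the usual gradient term $\frac18J_e\operatorname{Tr}(Q_v-Q_{v'})^2$.

We expand at large frequency and fixed $J$. The stationary points of the frequency term are given by $[P_v,\Pi_1]=0$, and are labelled by the integers $p_v=\operatorname{tr}\Pi_1P_v$. In each grain they form the manifold $[G(n)/G(p_v)\times G(n-p_v)]^2$. It has real codimension $2\vartheta[(n-p_v)^2+p_v^2]$ and a non-degenerate transverse Hessian. The saddles of Ref. [6] have constant $p_v$. We keep all of them and group them by $p=\sum_vp_v$.

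As $s\to-i\infty$, the stationary phase method gives

$$n^{-2}Z_n''(s)\sim\sum_{p\ge0}e^{-ps}\sum_{l\ge0}c_{p,l}(n)\,s^{-\gamma_p-l},\qquad\gamma_p=\vartheta(Ln^2-2pn),\tag{6}$$

with $c_{p,l}(n)=0$ for $p>nL$. Each coefficient is an integral, over compact manifolds, of finitely many derivatives of the gradient weight. It is therefore entire in the couplings. The codimensions, together with the two derivatives in $s$, show that

$$c_{p,l}(n)=0\ \text{ for }\ l<2\vartheta p^2/L,\qquad c_{0,0}(n)=c_{0,1}(n)=0.\tag{7}$$

### C. Continuation in the replica number

Call an entire function $c(n)$ *admissible of order $p$* if $\Gamma(\vartheta n)^{2p}c(n)$ is polynomially bounded in some right half-plane. By Carlson's theorem such a function is determined by its values at the positive integers.

The continued volume factors of Ref. [6] are $\prod_{j=1}^p\Gamma(\vartheta j)/\Gamma(\vartheta(n-j+1))$, one for each of the two blocks. Their squares are admissible of order $p$. Admissibility thus extends the rule of that paper to every order of the expansion.

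**Theorem 1.** *Fix $\beta\in\{1,2,4\}$ and a finite graph.*

*(i) Each Taylor coefficient of $c_{p,l}(n)$ in the couplings is the restriction to $n=1,2,\dots$ of a unique admissible function of order $p$. For real $n$, the Taylor series formed with these functions converges for all couplings. We denote its sum again by $c_{p,l}(n)$.*

*(ii) For real $n$ the series*

$$\kappa_p(\tau)=\sum_{l\ge0}c_{p,l}(n)\,\frac{\tau^{\gamma_p+l-1}}{\Gamma(\gamma_p+l)}\tag{8}$$

*converges for small $\tau\ne0$ and continues analytically to the sector $0<\arg\tau<\pi/4$.*

*(iii) For real $n$, all $J_e\ge0$ and non-integer $\tau>0$, the limit*

$$\mathcal K_n(\tau)=\lim_{\eta\downarrow0}\ \sum_{0\le p<\tau}\kappa_p(\tau-p+i\eta)\tag{9}$$

*exists and is real analytic between the integers. For every continuous $g$ with compact support in $[0,\infty)$,*

$$\lim_{N\to\infty}\int g\,d\mu_N=\int_0^\infty g(\tau)\,\mathcal K_n(\tau)\,d\tau .$$

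**Theorem 2.** *Let $n=0$, and let the graph be a cube in $\mathbb Z^d$ with any nearest-neighbour coupling $J\ge0$. As the cube grows, the numbers $c_{p,l}(0)/L$ converge, and $\mathcal K_0/L$ converges in $L^1$ on bounded intervals. The limiting coefficients have property (ii), and Eqs. (8) and (9) applied to them give the limiting form factor per grain.*

### D. Generating function

We begin at integer $n$. For $\beta=1,4$ put $Y^\star=\mathsf C^{-1}Y^T\mathsf C$ on the replica space $\mathbb C^{2n'}$. Here $\mathsf C$ is the antisymmetric form defining the quaternion structure if $\beta=1$, and $\mathsf C=1$ if $\beta=4$. In these two cases a source matrix $g$ is required to satisfy $g=g^\star$. Define the single-grain polynomial

$$F(g)=\Big\langle\prod_{j=1}^N(-z_j)^{-n}e^{\operatorname{tr}\ln(1-z_jg)}\Big\rangle_{\rm grain}.\tag{10}$$

The weight $W$ corresponds, up to a factor $x_-^{Nn}$ per grain, to $g_0=x_+\Pi_1+x_-^{-1}\Pi_2$.

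Introduce Grassmann variables $\Psi_{ia}$ with an orbital index $i$ and a replica index $a$. For the whole network, $\prod_je^{\operatorname{tr}\ln(1-z_jg)}$ is the normalized Berezin integral of

$$e^{\bar\Psi\Psi}\,\Omega,\qquad\Omega=e^{-\bar\Psi(U\otimes g)\Psi}\qquad(\beta=2),$$

$$e^{\Psi^T(\mathsf T\otimes\mathsf C)\Psi/2}\,\Omega,\qquad\Omega=e^{-\Psi^T(\mathsf TU\otimes\mathsf Cg)\Psi/2}\qquad(\beta=1,4).$$

The coupling acts on the $\Omega$ of the uncoupled grains by the substitution $\Psi\to B\Psi$. It does not change $\prod_jz_j$, because $\det B=1$. The average over $B$ therefore applies to $\Omega$ the exponential of the Brownian generator.

Put $\mathcal E_v(Y)=\sum_{i\in v}\sum_{a,b}Y_{ab}\Psi_{ib}\partial_{ia}$, and let $E_{ab}$ be the matrix units. By the anticommutation relations, the coefficient of $J_e$ in the generator is

$$\mathcal H_e=-\frac1{2N'^2}\sum_{i\in v,\,j\in v'}\sum_{a,b}\big[\Psi_{ja}\partial_{ia}\Psi_{ib}\partial_{jb}+(i\leftrightarrow j)\big]=\sum_{a,b}\frac{\mathcal E_v(E_{ab})\mathcal E_{v'}(E_{ba})}{N'^2}-\frac{\mathcal E_v(1)+\mathcal E_{v'}(1)}{2N'}.$$

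The average over the phase of $U_v$ fixes $\mathcal E_v(1)=N'n'$. In terms of $\nabla_v(Y)=\mathcal E_v(Y)/N'-\operatorname{Tr}\Pi_2Y$ we then have $\nabla_v(1)=0$ and

$$\mathcal H_e=\sum_{a,b}\nabla_v(E_{ab})\nabla_{v'}(E_{ba})+\nabla_v(\Pi_2)+\nabla_{v'}(\Pi_2).\tag{11}$$

Give each grain its own source $g_v$. Then $\mathcal E_v(Y)$ acts as the derivative at $\theta=0$ along $g_ve^{\theta Y}$ for $\beta=2$, and along $e^{\theta Y^\star}g_ve^{\theta Y}$ otherwise. In particular $\sum_v\nabla_v(\Pi_1)$ acts as $-(n'/n)\partial_s$. Hence

$$S_N=-\frac1{n'^2}\sum_{v,v'}\nabla_v(\Pi_1)\nabla_{v'}(\Pi_2)\;e^{\sum_eJ_e\mathcal H_e}\prod_v\Big[N^{-\vartheta n^2}x_-^{Nn}F(g_v)\Big]_{g_v=g_0}.\tag{12}$$

Let $T_d(Y_1,\dots,Y_d)$ be the result of applying $d$ insertions $\nabla(Y_i)$ to one square bracket. Put $H=\prod_i(1+Y_i/N')$, ordered as the insertions require. Let $\Xi=H-1$ for $\beta=2$ and $\Xi=HH^\star-1$ otherwise. Then $T_d$ is the multilinear part of $N^{-\vartheta n^2}\langle We^{\mathcal X}\rangle_{\rm grain}$, where

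$$\mathcal X=\sum_j\operatorname{tr}\ln\Big(1+\big[N^{-1}\Pi_2-\alpha_+(z_j)\Pi_1+\alpha_-(z_j)\Pi_2\big]N\Xi\Big)-\sum_i\operatorname{Tr}\Pi_2Y_i .\tag{13}$$

Mixed products of $\alpha_+$ and $\alpha_-$ are removed by the identity

$$\alpha_+\alpha_-=q\,(N^{-1}+\alpha_++\alpha_-),\qquad q=\frac{x}{N(1-x)}.\tag{14}$$

**Lemma 1.** *One has $\mathcal X=\ell_0+\sum_j\sum_{i\ge1,\pm}\ell_i^\pm\,\alpha_\pm(z_j)^i$. Consider the part of $\ell_0$ or $\ell_i^\pm$ which is multilinear in a given set of $k$ of the $Y$'s. It is a combination of traces of words in $Y,Y^\star,\Pi_1,\Pi_2$, multiplied by monomials in $q$ and $1/N$. These monomials have degree $k-i$ in $\ell_i^\pm$ and degree $k-1$ in $\ell_0$, and $\ell_0$ has no part with $k=1$. The numerical coefficients are independent of $n$ and $N$, and their absolute values sum to at most $C^kk!$.*

*Proof.* Expanding the logarithm gives at most $C^kk!$ words, each of degree $k$ in $\alpha_\pm$ and $1/N$. Equation (14) preserves the total degree, if $q$ has degree one, and multiplies the number of terms by at most $3^k$. A term free of $\alpha_\pm$ contains a factor $1/N$, which is cancelled by the sum over $j$. For $k=1$ this term cancels the last sum in Eq. (13). ∎

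Thus $T_d$ is the multilinear part of $e^{\ell_0}\mathcal F_N(\ell)$, where

$$\mathcal F_N(\ell)=N^{-\vartheta n^2}\Big\langle W\exp\sum_j\sum_{i,\pm}\ell_i^\pm\alpha_\pm(z_j)^i\Big\rangle_{\rm grain}.\tag{15}$$

This defines $T_d$ for every real $n$, as a formal combination of products of traces.

In Eq. (12), the sums over $a,b$ turn each such product into zero, or into a sign times a product of closed index loops. Each loop equals $n'$ or $2n'$, and there are at most as many loops as insertions. In a non-zero term the two external insertions $\Pi_1$ and $\Pi_2$ lie on different loops. The term is therefore divisible by $n'^2$.

We use the same loop values for real $n$, as in Deligne's interpolation of the classical groups [15]. After multiplication by $N^{\vartheta Ln^2}$, each Taylor coefficient in $x$ and $J$ of either side of Eq. (12) is a polynomial in $n$. Consequently *Eq. (12) holds for every real $n$, order by order in the couplings.*

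## III. A SINGLE GRAIN

### A. General formula

We need two norms. At finite $N$ we use $\|\sum_kb_kx^k\|_{\sigma,N}=\sum_k|b_k|e^{-\sigma k/N}$.

For the limit, fix $\delta\in(\pi/4,\pi/2)$ and put

$$\Sigma=\{|s|\ge\sigma,\ -3\pi/4\le\arg s\le\delta\},\qquad w=1/s.$$

Consider series $\Phi=\sum_{p\ge0}t^p\Phi_p(w)$ whose coefficients are holomorphic for $s\in\Sigma$ and smooth in $w$ up to $w=0$. Their norm is

$$\|\Phi\|_\sigma=\sum_{p,l\ge0}e^{-A\sigma p}\,\frac{\sup_\Sigma|\partial_w^l\Phi_p|}{l!\,M_l},\qquad M_l=A^l(\sigma+1)\cdots(\sigma+l).\tag{16}$$

Both norms are submultiplicative, the second because $M_jM_k\le M_{j+k}$. In this section the constants depend only on $\beta$, $n$ and $\delta$.

**Proposition.** *Let $n$ be real. There are constants $A,C_0,C$ with the following property. Let $R\ge1$ and $\sigma=C_0R$. Let the $\ell_i^\pm$ be complex numbers, finitely many of them non-zero, with $|\ell_i^\pm|\le R^i$.*

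*(a) If $N\ge\sigma$, then $\|\mathcal F_N(\ell)\|_{\sigma,N}\le C$.*

*(b) There is a series $\Phi$, holomorphic in $\ell$ and with $\|\Phi\|_\sigma\le C$, such that for real $s\ge C\sigma$*

$$\lim_{N\to\infty}\mathcal F_N(\ell)=s^{-\vartheta n^2}\sum_pt^p\,\Phi_p(1/s),\qquad t=e^{-s}s^{2\vartheta n}.\tag{17}$$

*(c) Each Taylor coefficient of $\Phi_p$ at $w=0$, $\ell=0$ is an admissible function of $n$ of order $p$.*

The rest of the section proves the proposition.

Write the weight of one eigenvalue in Eq. (15) as $e^f$ for $\beta=1$ and as $e^{2f}$ for $\beta=2,4$. In the latter two cases we absorb a factor $\frac12$ into $\ell$. Then $f=f_++f_-$, with

$$f_\pm=\nu\ln(1-x_\pm z^{\pm1})+\sum_i\ell_i^\pm\alpha_\pm^i .$$

The value of $\nu$, and three parameters used below, are as follows.

| $\beta$ | $\nu$ | $\epsilon$ | $M$ | $\lambda=sM/N$ |
|---|---|---|---|---|
| 1 | $n$ | $1$ | $N/2$ | $s/2$ |
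| 2 | $n/2$ | $0$ | $N/2$ | $s/2$ |
| 4 | $n/2$ | $-1$ | $N$ | $s$ |

Let a function $g=\sum g_kz^k$ act by multiplication on the modes $z^j$, $j\in\mathbb Z+\frac12$. Put $D=z\partial_z$, and let $I_0$ project on $|j|<M$. By the Heine and de Bruijn formulas [16],

$$\Delta=\frac{\det(I_0\,e^fD^{-\epsilon}e^f\,I_0)}{\det(I_0D^{-\epsilon}I_0)}\tag{18}$$

equals the average in Eq. (15) for $\beta=2$, and its square for $\beta=1,4$.

Put $\psi=e^{f_--f_+}$. The appendix proves the following identity of formal series in the Fourier coefficients of $f$:

$$\ln\Delta=4\sum_{k\ge1}kf_kf_{-k}+\sum_{r\ge1}\frac{(-1)^{r-1}}r\operatorname{Tr}\begin{pmatrix}\mathcal A&\mathcal B\\ \tilde{\mathcal B}&\tilde{\mathcal A}\end{pmatrix}^{r}.\tag{19}$$

The trace is the sum of the diagonal entries, and the tilde exchanges $\ell^+$ and $\ell^-$. The matrices are indexed by $j,k>M$:

$$\mathcal A_{jk}=(D^{-\epsilon}\psi D^\epsilon\psi^{-1}-1)_{jk},\qquad\mathcal B_{jk}=(D^{-\epsilon}\psi D^\epsilon\psi)_{j,-k}.\tag{20}$$

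Take first a real $s$ with $\sigma\le s\le N$. Put $h=s/N$, $x_\pm=e^{-h/2}$ and $z=e^{hy}$, with $|\operatorname{Im}y|\le\pi/h$. At distance at least $\frac14$ from $y=\pm\frac12$ we have $|\alpha_\pm|\le C/s$. The source terms are therefore bounded there when $C_0$ is large. As $N\to\infty$,

$$\psi\to\Big(\frac{1/2+y}{1/2-y}\Big)^{\nu}\exp\sum_iw^i\Big[\frac{\ell_i^-}{(1/2+y)^i}-\frac{\ell_i^+}{(1/2-y)^i}\Big].\tag{21}$$

On the lines $\operatorname{Re}y=\pm\frac14$ one has $|\psi^{\pm1}|\le C$. By Eq. (14), one also has $\partial_y\ln\psi=-\nu h+O((1+|y|)^{-2})$ there. Integrating along these lines gives, for $g=\ln\psi$, $\psi$ or $1/\psi$,

$$|kg_k|\le Ce^{-h|k|/4},\qquad kg_k\to g^\circ(\xi):=\int_{i\mathbb R}\partial_yg\;e^{-\xi y}\,\frac{dy}{2\pi i}\quad\text{as }hk\to\xi\ne0.\tag{22}$$

The constant $-\nu h$ contributes only $O(1/|k|)$, and disappears in the limit.

For large $hk$ we can also move the contour to the boundary $\mathcal C$ of the $\frac14$-neighbourhood of the cut $[\frac12,\infty)$. There $|\psi|\le Ce^{|\nu|\operatorname{Re}y}$. We write $\hat g(\xi)=\int_{\mathcal C}g\,e^{-\xi y}dy/2\pi i$.

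Put $hj=\lambda+\xi$ and $hk=\lambda+\xi'$. We check in each ensemble that $h^{-1}\mathcal A$ and $h^{-1}\mathcal B$ converge almost everywhere to kernels on $(0,\infty)$, and that

$$|h^{-1}\mathcal A_{jk}|\le\frac{Ce^{-c|\xi-\xi'|}}{\lambda+\xi},\qquad|h^{-1}\mathcal A_{jj}|\le\frac C{(\lambda+\xi)^2},\qquad|h^{-1}\mathcal B_{jk}|\le Ce^{-c(\lambda+\xi+\xi')}.\tag{23}$$

### B. Unitary ensemble

Here $\mathcal A=0$ and $\mathcal B_{jk}=(\psi^2)_{j+k}$, so Eq. (19) is the formula of Refs. [13,14]. Without sources this is Example 3 of Ref. [14]. The contour $\mathcal C$ gives Eq. (23) and the limit

$$\mathcal B(\xi,\xi')=\widehat{\psi^2}(s+\xi+\xi').\tag{24}$$

### C. Orthogonal ensemble

Write $g'=[D,g]$. Then $\mathcal A=-D^{-1}(\ln\psi)'$, which has zero diagonal. Also $2\psi D\psi=D\psi^2+\psi^2D$. Equation (23) follows from Eq. (22) and the contour $\mathcal C$. The limits are

$$\mathcal A(\xi,\xi')=-\frac{(\ln\psi)^\circ(\xi-\xi')}{\lambda+\xi},\qquad\mathcal B(\xi,\xi')=\frac{\xi-\xi'}{2(\lambda+\xi)}\,\widehat{\psi^2}(s+\xi+\xi').\tag{25}$$

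### D. Symplectic ensemble

For $|\theta|<2\pi$ one has $\sum_le^{il\theta}/l=i\pi\operatorname{sgn}\theta$, where $l$ runs over the half-integers. Thus $\mathcal B_{jk}$ is an ordered double integral around the circle. Both one-forms in it are antiperiodic, so the integral does not depend on the base point. We may therefore deform the circle to $\mathcal C$. This gives the bound on $\mathcal B$ and the limit

$$\mathcal B(\xi,\xi')=\frac{s+\xi}{4\pi i}\iint_{\mathcal C}\operatorname{sgn}(y,y')\,\psi(y)\psi(y')\,e^{-(s+\xi)y-(s+\xi')y'}\,dy\,dy',\tag{26}$$

where $\operatorname{sgn}(y,y')=\pm1$ according as $y$ follows or precedes $y'$.

Two commutations give

$$\mathcal A=\big[(\ln\psi)'-\psi'D^{-1}(1/\psi)'\big]D^{-1}.$$

The second term contains a sum over an intermediate mode $l$. Put $hl=\lambda+\zeta$.

- For $|hl|\ge1$ we use Eq. (22) and the inequality $|\lambda+\zeta|^{-1}\le(1+|\zeta-\xi'|)/(\lambda+\xi')$.
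- For $|hl|<1$ we pair $l$ with $-l$. The two Fourier coefficients are given by integrals over $\mathcal C$ and its mirror image. Their product is therefore Lipschitz in $hl$, with constant $Ce^{-c(\lambda+\xi+\xi')}$.

This proves Eq. (23). It also shows that the sum over $l$ converges, on and off the diagonal, to a principal value integral over $\zeta$.

Fix $\delta'\in(\delta,\pi/2)$. We deform the real $\zeta$ axis to the contour $\mathcal L=e^{i\delta'}\mathbb R_-\cup\mathbb R_+$. This is allowed by the bound in item 1 of the next subsection. The limiting diagonal block becomes $\mathcal A+\mathcal B_0$, where now

$$\mathcal A(\xi,\xi')=\frac1{\lambda+\xi'}\Big[(\ln\psi)^\circ(\xi-\xi')-\int_{\mathcal L}\frac{\psi^\circ(\xi-\zeta)\,(1/\psi)^\circ(\zeta-\xi')}{\lambda+\zeta}\,d\zeta\Big].\tag{27}$$

The half-residue at $\zeta=-\lambda$ gives

$$\mathcal B_0(\xi,\xi')=-i\pi\,(s+\xi)\,\hat\psi(s+\xi)\,\hat{\tilde\psi}(s+\xi').\tag{28}$$

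This kernel of rank one is the origin of the additional harmonic of the symplectic ensemble.

### E. Bounds and complex frequency

By Eq. (23), the block matrix in Eq. (19) has trace $O(1/\lambda)$ and squared Hilbert–Schmidt norm $O(1/\lambda)$. For large $C_0$ the series in $r$ converges geometrically, and we may let $N\to\infty$ term by term. In the term $r=1$ the contribution of $(\ln\psi)^\circ$ is omitted, since it vanishes at finite $N$.

These estimates remain valid when $f$ is replaced by $\theta f$, with complex $|\theta|\le1$. Comparing Taylor coefficients in $\theta$ turns the formal identity (19) into a numerical one. It also fixes the sign of $\Delta^{1/2}$.

With $b_\pm=\sum_i\ell_i^\pm\alpha_\pm^i$, the first sum in Eq. (19) is

$$\sum_kkf_kf_{-k}=-\nu^2\ln(1-x)-\nu\sum_i(\ell_i^++\ell_i^-)q^i+\int_{\operatorname{Re}y=0}b_-\,\partial_yb_+\,\frac{dy}{2\pi i}.$$

The logarithm produces the factor $[N(1-x)]^{-\vartheta n^2}$ in $\mathcal F_N$. This factor is bounded and tends to $s^{-\vartheta n^2}$. The remaining terms are bounded, and their limit is a bounded holomorphic function on $|w|\le2/\sigma$. Hence $|\mathcal F_N|\le C$ at $s=\sigma$.

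The weight in Eq. (15) factorizes as $X_+(x_+)X_-(x_-)$. The Taylor coefficients of each factor are mutually orthogonal, by rotation invariance. The Cauchy–Schwarz inequality gives

$$\|\mathcal F_N(\ell^+,\ell^-)\|_{\sigma,N}^2\le\mathcal F_N(\ell^+,\overline{\ell^+})\;\mathcal F_N(\overline{\ell^-},\ell^-)\Big|_{s=\sigma}.$$

This proves (a). It is here that the reality of $n$ is essential.

We now continue the limiting kernels to $s\in\Sigma$. They are integrals of products of three kinds of factors.

1. *The functions $g^\circ(\pm\xi)$, with $|\arg\xi|\le\delta'$.* They are continued in $\xi$ by wrapping the contour around a cut. To bound them, open the contour to the line through $\pm\frac14$ on which $\operatorname{Re}(\xi y)$ is constant. This line stays at distance at least $\frac14\cos\delta'$ from the cuts, and $\partial_yg=O(|y|^{-2})$ on it. For large $C_0$ these functions are holomorphic on $|w|\le2/\sigma$ and are $O(e^{-c|\xi|})$.

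2. *The denominators $(\lambda+\zeta)^{-1}=w/(M/N+\zeta w)$, with $\zeta\in\mathcal L$.* For $s\in\Sigma$, the number $\zeta w$ stays a fixed angle away from the negative axis. These factors are therefore $O(|w|)$.

3. *The integrals over $\mathcal C$.* Put $y=\frac12-uw$. Let $u$ run over a Hankel contour made of the circle $|u|=2R$ and the two sides of the ray in the direction $-e^{i(\arg s)/2}$. Each integration then yields a factor $t^{1/2}$, times an integrand which is holomorphic in $w$. This integrand contains $e^uu^{-\vartheta n}(1-uw)^{\vartheta n}$, bounded source terms, and factors $e^{-\xi(1/2-uw)}$. On the contour $\operatorname{Re}(uw)\le\frac18$. Apart from their powers of $t$, the integrands of $\mathcal B$ and $\mathcal B_0$ are thus bounded by $e^{C\sigma}e^{-c(\xi+\xi'+\sum|u|)}$.

Expand Eq. (19) in closed words. The off-diagonal blocks occur in pairs, so only integer powers of $t$ appear.

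A word containing only $\mathcal A$ needs one more step, since its integrand does not decay exponentially under a common translation. Let $\mathcal A_\Lambda$ be the kernel with $\lambda$ replaced by $\Lambda$ at fixed $\psi$. For real $s$, singling out the smallest of the $r$ variables gives

$$\frac1r\operatorname{Tr}\mathcal A^r=\int_\lambda^\infty\mathcal A_\Lambda^r(0,0)\,d\Lambda=\lambda\int_0^1\mathcal A_{\lambda/\theta}^r(0,0)\,\frac{d\theta}{\theta^2}.\tag{29}$$

We continue the last expression to $\Sigma$. Its integrand contains at least two denominators, each of order $\theta|w|$.

Every word is now an integral whose integrand is bounded by a constant times $e^{-cX}$. Here $X$ is the sum of the lengths which appear in the exponential bounds above. Each chain of kernels is tied to the origin, either by Eq. (29) or by a kernel $\mathcal B$ or $\mathcal B_0$. Thus $X$ bounds the modulus of every variable $\xi,\zeta,u$.

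It follows that the bounds persist, with the contours held fixed, when $w$ moves in a disc of radius $c_1/(\sigma+X)$, where $c_1$ is small. By Cauchy's inequality, applying $\partial_w^l/l!$ costs at most

$$c_1^{-l}(\sigma+X)^l\le2^{1-l}M_l\,e^{cX/2}$$

when $A$ is large.

After integration, a word with $r_1$ factors $\mathcal A$ and $r_2\ge1$ other factors has norm at most $(C/\sigma)^{r_1}e^{(C-A/2)\sigma r_2}$. The word (29) has norm at most $(C/\sigma)^{\max(1,r-1)}$. For large $A$ and $C_0$ the sum over all words converges in the norm (16). Taking the exponential proves (b).

By Cauchy's theorem, the Taylor coefficients of $\Phi_p$ in $\ell$ are the same analytic functions of $s$ for all choices of $R$ and $\delta$.

### F. Dependence on the replica number

A given Taylor coefficient in $t$, $w$ and $\ell$ involves finitely many words, and may be computed under the integrals.

The coefficients of $(\ln\psi)^\circ(\xi)$ are $e^{-|\xi|/2}$ times polynomials in $\xi$ and $n$, on each half-line. In Eq. (27), a power $\zeta^k$ from the expansion of the denominator produces the kernel of the operator $(\partial_y\psi)\,\partial_y^k\,(\partial_y\psi^{-1})$. Its coefficients are polynomials in the derivatives of $\ln\psi$. Thus every Taylor coefficient of $\mathcal A$ is polynomial in $n$. The same is true of the bounded terms in $\sum kf_kf_{-k}$.

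A single Hankel integral gives $1/\Gamma(\vartheta n-k)$, with $k$ an integer. This is admissible of order $\frac12$, and it comes with $t^{1/2}$.

Equation (26) comes with $t$, and gives the entire functions

$$I_{k,k'}=\iint\operatorname{sgn}(u,u')\,e^{u+u'}u^{k-\nu}u'^{\,k'-\nu}\,du\,du'.$$

They are antisymmetric in the integers $k,k'$. Integration by parts gives

$$I_{k,k'}+(k-\nu)I_{k-1,k'}=\pm2\int e^{2u}u^{k+k'-2\nu}\,du .$$

Starting from $I_{k,k}=0$, we find that each $I_{k,k'}$ is a rational multiple of

$$\frac{4^\nu}{\Gamma(2\nu)}=\frac{2\sqrt\pi}{\Gamma(\nu)\Gamma(\nu+\frac12)}.$$

For $\beta=4$ we have $\nu=\vartheta n$, so this is admissible of order 1. Orders add under multiplication, and (c) follows. ∎

## IV. CORRELATION FUNCTIONS

### A. Summation over the couplings

Define the norm of $T_d$ as the sum of the norms of its coefficients. At $N=\infty$ we replace $\mathcal F_N$, $q$ and $1/N$ by $\Phi$, $w$ and $0$. In both cases $q$ and $1/N$ have norm at most $1/R$.

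By the proposition and Cauchy's inequality, $\mathcal F_N$ and $\Phi$ are majorized by $C\prod_{i,\pm}(1-\ell_i^\pm/R^i)^{-1}$. Lemma 1 then gives

$$\sum_d\|T_d\|\frac{\rho^d}{d!}\le C\exp\Big[R\sum_{k\ge2}(C\rho/R)^k\Big]\prod_{i\ge1}\Big[1-\sum_{k\ge i}(C\rho/R)^k\Big]^{-2}.$$

Hence, in either norm,

$$\|T_d\|\le C\,d!\,\rho^{-d}e^{C\rho^2/\sigma}\qquad(0<\rho\le c\sigma).\tag{30}$$

Let $S_{N,\mathbf m}$ be the coefficient of $J^{\mathbf m}=\prod_eJ_e^{m_e}$ in Eq. (12), and put $m=\sum_em_e$. Let $\Phi_{\mathbf m}=\sum_pt^p\Phi_{p,\mathbf m}$ be the same contraction of the limiting tensors.

In each term the grain $v$ carries $d_v\le m+2$ insertions. Choose $\sigma=C_1(m+2)$ with $C_1$ large, and $\rho=\sqrt{d_v\sigma}$. Then

$$\|T_{d_v}\|\le C\,[d_v/(m+2)]^{d_v/2}.$$

The exponential series, the three terms of Eq. (11), the external insertions and the loops together contribute at most $C^{L+m}/\prod_em_e!$.

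Each factor $\mathcal H_e$ places at least one insertion on an end $v$ of $e$. There $d_v\le\bar m_e+2$, where $\bar m_e$ is the sum of $m_{e'}$ over the edges meeting $e$. The product of the brackets is therefore at most $\prod_e[(\bar m_e+2)/(m+2)]^{m_e/2}$. For $m_e\ge1$ we use $(\bar m_e+2)^{m_e}\le m_e!\,e^{\bar m_e+2}$, and we note that $\sum_e\bar m_e\le Cm$. We obtain

$$\|S_{N,\mathbf m}\|_{\sigma,N},\ \ \|\Phi_{\mathbf m}\|_\sigma\ \le\ C^{L+m}(m+2)^{-m/2}.\tag{31}$$

The first bound requires $\sigma\le N$. The constants depend on the graph only through its maximal degree.

For real $s\ge\sigma'=C\sigma$, the proposition gives

$$S_{N,\mathbf m}(s)\to S_{\mathbf m}(s)=\sum_pe^{-ps}s^{-\gamma_p}\,\Phi_{p,\mathbf m}(1/s).\tag{32}$$

By Eq. (31) and weak compactness, the corresponding real measures converge, against compactly supported continuous functions, to a measure $\mu_{\mathbf m}$. Its Laplace transform is $S_{\mathbf m}$, and $\int e^{-\sigma\tau}d|\mu_{\mathbf m}|$ obeys the bound (31).

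Fix a time interval $[0,\tau_*]$, and let the constants now depend also on $\tau_*$, the graph and $J$. We claim that the part of $\mu_N$ of order $m\ge1$ in $J$ has total variation at most $C^mm^{-m/3}$ on this interval, for all large $N$. There are three ranges.

- If $C_1(m+2)\le N$, the claim follows from Eq. (31), because $e^{\sigma\tau_*}\le C^m$.

- If $N<C_1(m+2)$ and $m\le N^{3/2}$, use Eq. (30) with $\sigma=N$ and $\rho=cN$. There are at most $2m+2$ insertions, and $d_v/N\le Cm^{1/3}$. This gives the bound $C^mm^{2m/3}/m!$.

- If $m>N^{3/2}$, we argue directly. For $k\le\tau_*N$, the random coefficient of $x_+^kx_-^k$ in Eq. (3) is a polynomial of degree at most $4k$ in $B$ and $\bar B$. It is bounded by $e^{CN}$, by Cauchy's inequality at $|x_\pm|=\frac12$. The Brownian generator preserves such polynomials, and is half the mean second derivative along $e^{i\theta K}B$, with $K$ taken at time 1. By Bernstein's inequality its norm, for the supremum norm, is at most $8k^2\langle\|K\|^2\rangle\le CN$. This gives the bound $e^{CN}(CN)^m/m!\le C^mm^{2m/3}/m!$.

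We may therefore pass to the limit term by term. Thus $\mu_N\to\mu=\sum_{\mathbf m}J^{\mathbf m}\mu_{\mathbf m}$ for all couplings.

### B. Identification of the saddle point series

Let $n$ be a positive integer. Matsumoto [17] showed that $F(g)$ is the monic Jack polynomial of the $2n$ eigenvalues of $g$, with partition $(N^n)$ and parameter $\beta/2$. For our three values of $\beta$ this is a zonal polynomial. Its standard integral representation and its value at the identity [18] give

$$F(g)=F(1)\int dP\,e^{N\operatorname{tr}\ln[1+P(g-1)]},\qquad F(1)\sim\mathcal V_nN^{\vartheta n^2}.$$

Consequently

$$T_d\to\mathcal V_n\int dP\,e^{-s\operatorname{tr}\Pi_1P}\prod_i\operatorname{Tr}Y_i(P-\Pi_2).$$

In this limit $\mathcal H_e$ becomes multiplication by $-\operatorname{Tr}P_v(1-P_{v'})$. Hence $S_{\mathbf m}$ is the coefficient of $J^{\mathbf m}$ in $n^{-2}Z_n''$.

By analytic continuation, Eq. (32) remains valid far out on the curve

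$$\operatorname{Re}s=(2\vartheta n+\sqrt2)\ln|s|,\qquad\operatorname{Im}s\to-\infty .$$

There $|t|=|s|^{-\sqrt2}$. So Eq. (32) gives an asymptotic expansion in the functions $s^{-\gamma_0}t^ps^{-l}$, and no two of these have the same order of magnitude.

The expansion (6) also holds on this curve. Indeed, the real part of $s$ can be moved into the amplitude, at the cost of powers of $\ln|s|$ in the remainders. The two expansions must agree, so

$$[J^{\mathbf m}]\,c_{p,l}(n)=\Phi_{p,\mathbf m}^{(l)}(0)/l!\,.\tag{33}$$

The right side is admissible of order $p$, by part (c) of the proposition. For real $n$, Eq. (31) and the inequality $M_l\le2^{\sigma+1}(2A)^ll!$ bound it by

$$C^{m+1}(m+2)^{-m/2}(2A)^l\,l!\,,$$

where $C$ may depend on $p$. This proves (i), and shows that the series (8) converges for $0<|\tau|<1/2A$. By uniqueness of the continuation, Eq. (7) holds for all real $n$.

### C. Time representation

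For $\operatorname{Re}\tau<0$ put

$$G_{p,\mathbf m}(\tau)=\int_{\sigma'}^\infty e^{s\tau}s^{-\gamma_p}\Phi_{p,\mathbf m}(1/s)\,ds .$$

Rotating the path inside $\Sigma$ continues this function to $\pi/2-\delta<\arg\tau<2\pi+\pi/4$. For $\pi/2-\delta<\arg\tau<\pi/4$ define

$$2\pi i\,\kappa_{p,\mathbf m}(\tau)=G_{p,\mathbf m}(\tau)-G_{p,\mathbf m}(\tau e^{2\pi i}).$$

This is an inverse Laplace integral along two rays joined by an arc.

Insert in it the Taylor expansion of $\Phi_{p,\mathbf m}$ with $l$ terms. By Hankel's formula these terms give the coefficient of $J^{\mathbf m}$ in the first $l$ terms of Eq. (8). The Taylor remainder is $O(M_l|s|^{-l})$. If the arc is moved to $|s|=l/|\tau|$, its contribution is seen to vanish as $l\to\infty$, provided $|\tau|<1/2A$. This is Watson's classical argument.

On compact sets, $G_{p,\mathbf m}$ is bounded by $e^{C\sigma}\|\Phi_{\mathbf m}\|_\sigma$. The sums over $\mathbf m$ therefore converge, by Eq. (31). Since $\delta$ can be arbitrarily close to $\pi/2$, this proves (ii).

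Next consider

$$G_{\mathbf m}(\tau)=\int_{\sigma'}^\infty e^{s\tau}S_{\mathbf m}(s)\,ds=\int\frac{e^{\sigma'(\tau-\tau')}}{\tau'-\tau}\,d\mu_{\mathbf m}(\tau').$$

Put $G=\sum J^{\mathbf m}G_{\mathbf m}$ and $G_p=\sum J^{\mathbf m}G_{p,\mathbf m}$. The function $G$ is holomorphic off $[0,\infty)$. Locally it differs from a Stieltjes transform of $\mu$ by a holomorphic function.

We may choose $\sigma'$ so that $|t|e^{A\sigma}\le e^{-s/2}$ for $s\ge\sigma'$. Then Eq. (32) gives, for every integer $k\ge0$,

$$G(\tau)=\sum_{p\le k}G_p(\tau-p)+(\text{a function holomorphic for }\operatorname{Re}\tau<k+1).\tag{34}$$

The same holds for each $G_{\mathbf m}$.

Approach the interval $(k,k+1)$ from below. Then $\arg(\tau-p)\to2\pi$ for each $p\le k$. So the restriction $G^-$ of $G$ to the lower half-plane continues across this interval, into the triangle

$$0<\arg(\tau-k)<\pi/4,\qquad\operatorname{Re}\tau<k+1.$$

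Since $G(\bar\tau)=\overline{G(\tau)}$, the restriction $G^+$ to the upper half-plane also continues across the interval.

Choose $\delta$ so that part of the triangle has $\arg\tau>\pi/2-\delta$. In that part Eq. (34) gives

$$G^+(\tau)-G^-(\tau)=2\pi i\sum_{p\le k}\kappa_p(\tau-p).$$

Both sides are holomorphic in the whole triangle, so they agree there. By Stieltjes inversion, $\mu$ has the real analytic density (9) on $(k,k+1)$.

It remains to exclude an atom at an integer $k$. We have

$$\mu_{\mathbf m}(\{k\})=\lim_{\eta\downarrow0}\,i\eta\,G_{\mathbf m}(k-i\eta),$$

and only the term $p=k$ of Eq. (34) can be singular in this limit. By Eq. (7), every power which occurs in that term satisfies

$$\gamma_k+l\ge\frac\vartheta L\big[(Ln-k)^2+k^2\big]>0\quad(k\ge1),\qquad\gamma_0+l\ge2\quad(k=0).$$

Thus $s^{-\gamma_k}\Phi_{k,\mathbf m}$ tends to zero at infinity, and $G_{k,\mathbf m}(-i\eta)=o(1/\eta)$. There is no atom, and Theorem 1 is proved. ∎

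### D. The infinite lattice

Let $n=0$. To compute the coefficient of $J^{\mathbf m}$ we may set to zero all couplings outside the support of $\mathbf m$. The network then splits into independent components, each invariant under multiplication by a phase. The form factor (4) is the sum of their form factors.

It follows that $S_{\mathbf m}$, for $\mathbf m\neq0$, vanishes unless the support of $\mathbf m$ is connected. In that case it depends only on the subnetwork covered by $\mathbf m$. The term $\mathbf m=0$ is $L$ times the single-grain term.

The same statements hold for each $\Phi_{p,\mathbf m}$, because the decomposition (32) is unique. Indeed, the expansion of $S_{\mathbf m}$ as $s\to+\infty$ determines the Taylor coefficients of $\Phi_{0,\mathbf m}$. These determine the function itself by Watson's theorem, since $\Sigma$ has opening greater than $\pi$. One subtracts it and continues by induction on $p$.

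A connected $\mathbf m$ covers at most $m+1$ grains, so the bound (31) becomes $C^{m+1}(m+2)^{-m/2}$. Up to translation there are at most $C^m$ such $\mathbf m$ of size $m$. For each of them, the number of translates inside the cube, divided by $L$, is at most one and tends to one.

By dominated convergence, $\mu/L$ and $c_{p,l}(0)/L$ converge to the corresponding sums over translation classes. The argument of the preceding subsection applies to these sums without change. This proves Theorem 2. ∎

## V. DISCUSSION OF THE RESULTS

For one grain at $n=0$, Eq. (9) splits Dyson's form factors as follows.

| $\beta$ | $\kappa_0(\tau)$ | $\kappa_1(\tau-1)$ | $\kappa_2(\tau-2)$ |
|---|---|---|---|
| 2 | $\tau$ | $1-\tau$ | $0$ |
| 1 | $2\tau-\tau\ln(1+2\tau)$ | $2-2\tau+\tau\ln(2\tau-1)$ | $0$ |
| 4 | $\frac\tau2-\frac\tau4\ln(1-\tau)$ | $-\frac{i\pi\tau}4$ | $1-\frac\tau2+\frac\tau4\ln(\tau-1)$ |

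The leading terms at the thresholds are $-(\tau-1)$, $\frac23(\tau-1)^3$, $-i\pi/4$ and $\frac1{24}(\tau-2)^3$. They correspond to the four oscillating amplitudes of Ref. [6].

The symplectic case explains the shift $i\eta$ in Eq. (9). The replica symmetric series acquires an imaginary part beyond $\tau=1$, and the first broken saddle cancels it.

The broken saddles do not disappear in an infinite system. On a manifold with $p=1$, located at the grain $v$, the gradient term is the constant $(n'/n)\sum_{e\ni v}J_e$. On $\mathbb Z^d$ the leading coefficient of $\kappa_1$ per grain is therefore its single-grain value multiplied by $e^{-4dJ}$ for $\beta=1$, and by $e^{-2dJ}$ otherwise. This factor is invisible in an expansion in $1/J$, but it never vanishes. The replica symmetric series gives the whole form factor before the Heisenberg time of one grain, and it fails immediately afterwards.

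The theorems have the following limits.

- The microscopic model is a unitary network rather than a Hamiltonian. The numbers of retarded and advanced replicas are equal.
- The limit $N\to\infty$ is taken first, and the convergence is weak, on bounded time intervals. The constants grow with the time and the couplings. We therefore make no statement about the localization transition, which concerns infinite times.
- We do not derive the large-conductance formulas of Ref. [6], which contain the spectral determinant of the diffusion operator.
- The comparison is made directly with the disorder average, and no supersymmetric integral is used.

The extension to interacting electrons, also raised in Ref. [6], remains open.

## APPENDIX: THE DETERMINANT FORMULA

The proof of Eq. (19) uses Jacobi's theorem on complementary minors, as does Böttcher's proof [19] of the unitary case. For $\epsilon=1$ the diagonal blocks below are Lax operators of the Benjamin–Ono equation, whose relation to Jack polynomials was found by Nazarov and Sklyanin [20].

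Give $f_{\pm k}$ the weight $k$, and work up to a fixed total weight. Restrict all operators to the modes $|j|<M'$, with $M'$ large. The restrictions $\chi_\pm$ of $e^{f_\pm}$ are unipotent triangular matrices. Put

$$\mathcal N=\chi_+\chi_-D^{-\epsilon}\chi_+\chi_-.$$

To the order considered, $I_0\mathcal NI_0$ is the matrix in the numerator of Eq. (18). Moreover $\det\mathcal N=\det D^{-\epsilon}$.

Let $I_\pm$ project on $\pm j>M$, and put $I=I_++I_-$. Jacobi's theorem gives

$$\Delta=\frac{\det(I\mathcal N^{-1}I)}{\det(ID^\epsilon I)}.$$

Multiply $I\mathcal N^{-1}I$ on the left by $I_+\chi_-^2I_+\oplus I_-\chi_+^2I_-$, and on the right by $I_+\chi_+^2I_+\oplus I_-\chi_-^2I_-$. Both factors have determinant one. By triangularity,

$$I_\pm\chi_\mp^2I_\pm=I_\pm\chi_\mp^2,\qquad I_\pm\chi_\pm^2I_\pm=\chi_\pm^2I_\pm .$$

Hence $\Delta$ is the determinant of a matrix which coincides with

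$$D^{-\epsilon}\begin{pmatrix}I_+\psi D^\epsilon\psi^{-1}I_+&I_+\psi D^\epsilon\psi\,I_-\\ I_-\psi^{-1}D^\epsilon\psi^{-1}I_+&I_-\psi^{-1}D^\epsilon\psi\,I_-\end{pmatrix},$$

except in two corners of bounded size at $j=\pm M'$. In these corners the truncated $\chi_+$ and $\chi_-$ do not commute. After the reflection $j\to-j$ in the second block, the displayed matrix is the identity plus the block matrix of Eq. (19).

Write $\ln\Delta$ as the trace of the logarithm. At fixed weight, each diagonal entry involves only modes within a bounded distance of its index.

Away from the corners, these entries are those of Eq. (19). They are $O(j^{-2})$. Indeed, at large $j$ only $\mathcal A$ and $\tilde{\mathcal A}$ contribute, and by Section III their entries are $O(1/j)$ and their diagonal entries are $O(j^{-2})$. Their sum therefore converges as $M'\to\infty$.

The boundedly many remaining entries depend on $D$ only through ratios $(l/j)^\epsilon$, which tend to one. Their total tends to a limit which is independent of $\epsilon$ and $M$.

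To find this limit take $\epsilon=0$ and let $M\to\infty$. The traces in Eq. (19) then vanish at any fixed weight. Szegő's formula for the symbol $e^{2f}$ identifies the limit as $4\sum_kkf_kf_{-k}$. ∎
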